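\documentclass[a4paper]{article}
\usepackage{amsthm,amssymb,amsmath,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\opt}{\text{\rm OPT}}
\newcommand{\alg}{\text{\rm ALG}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Bes}{\mathsf I}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Exact Formulas for Delta-Separated Sparsity Projection of Random Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how much of a random signal survives the projection onto $k$-sparse $\Delta$-separated vectors.
For Poisson spike trains with uniform amplitudes we give closed formulas, for every $\Delta$ and every ratio $k/n$, for the asymptotic mean and variance of the optimum, and we prove a central limit theorem.
Without the sparsity constraint we also find the law of the retained amplitudes and the law of the cost of cutting the signal in two.

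For large $\Delta$ this yields the optimum on both types of random instances used by Bruhn and Schaudt (2017), as well as the typical loss of their head approximation.
On their Poisson instances the unconstrained optimum per $\Delta$ positions tends to $1-1/(1+1/(2+1/(3+\cdots)))$.
\end{abstract}

\section{Introduction}

Recovery algorithms in model-based compressed sensing repeatedly replace a vector by the closest one that fits the model.
In the model of Hegde, Duarte and Cevher~\cite{HDC} for neuronal spike trains, the support has to be \emph{$\Delta$-separated}: any two of its elements differ by at least~$\Delta$.
After squaring the entries, the projection asks for the largest weight $x(I)=\sum_{i\in I}x_i$ of a $\Delta$-separated set $I\subseteq[n]$ with $|I|\le k$, where $x\in\mathbb R^n_{\ge0}$.
We denote this weight by $\opt_x([n],k)$.

Bruhn and Schaudt~\cite{BS} gave linear time approximation schemes for this problem and tested them on two kinds of random vectors.
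In both, the entries are independent, and each is uniform in $[0,1]$ with probability $q$ and zero otherwise.
Their \emph{uniform instances} have $q=1$, and their \emph{Poisson instances} have $q\sim1/\Delta$.
The experiments measure the algorithms against the optimum.
But what is the optimum?

There is no obvious reason to expect a formula.
The dynamic program for the problem has to remember $\Delta-1$ real numbers, even if we ignore~$k$.
Nevertheless there is one.
Let $\Bes_j$ be the modified Bessel functions, so that $\Bes_j(2\sqrt\tau)=\sum_{i\ge0}\tau^{i+j/2}/(i!\,(i+j)!)$, and put
\[
R(\tau)=\frac{\Bes_1(2\sqrt\tau)}{\Bes_0(2\sqrt\tau)}\quad\text{and}\quad V(\tau)=\tau-\sqrt\tau\,R(\tau).
\]
The ratio $R$ increases from $0$ to $1$, and $V'=R^2$.

\begin{theorem}\label{thm:main}
Let $\Delta\to\infty$, $N=n/\Delta\to\infty$ and $k/N\to\varphi\in(0,\infty)$.
\begin{enumerate}[\rm(i)]
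\item If $q\Delta\to\rho\in(0,\infty)$ then, in probability,
\[
\frac{\opt_x([n],k)}{N}\to\frac1\rho\min_{0\le\tau\le\rho}\big((\rho-\tau)\varphi+V(\tau)\big).
\]
\item If $q=1$ and $\varphi<1$ then, in probability,
\[
\frac{\Delta}{N}\big(k-\opt_x([n],k)\big)\to\max_{\tau\ge0}\big(\varphi\tau-V(\tau)\big).
\]
\item If $q=1$, $k\ge N$ and $N/\sqrt\Delta\to\infty$ then
$\E\,\opt_x([n],k)=N\big(1-\frac{1+o(1)}{\sqrt\Delta}\big)$.
\end{enumerate}
\end{theorem}

For the Poisson instances of~\cite{BS}, where $\rho=1$, the sparsity constraint thus stops to matter at $\varphi=R(1)^2\approx0.487$.
From there on the limit in~(i) is
\[
1-\frac{\Bes_1(2)}{\Bes_0(2)}=1-\cfrac1{1+\cfrac1{2+\cfrac1{3+\cdots}}}=0.30222\ldots
\]

Theorem~\ref{thm:main} is the limit of a more precise result.
If a position that is hit by several Poisson spikes keeps the largest of them, then the problem can be solved exactly for \emph{every}~$\Delta$, in terms of Laguerre polynomials.
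This includes the variance and the distribution of the entries that are kept (Theorems~\ref{thm:clt} and~\ref{thm:fine}).

As an application we analyze the head approximation of Bruhn and Schaudt in Section~\ref{sec:head}.
With parameter $\lambda$ it loses a fraction $1/(\lambda+1)$ of the optimum in the worst case.
On Poisson instances with large $k$ and $\lambda$ it turns out to lose about $0.798/(\lambda+1)$, so the typical case is not far from the worst one.

\medskip
Work on the projection problem has concentrated on running times.
M\k{a}dry, Mitrovi\'c and Schmidt~\cite{MMS} solve it exactly in nearly linear time by Lagrangian relaxation, a tool we use too.
They also report that it reduces to a $k$-link path problem with Monge weights, for which see Chi and Lian~\cite{CL}.

The exact results on random inputs that we are aware of concern $\Delta=2$, that is, independent sets in a path or a cycle.
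Gamarnik, Nowicki and Swirszcz~\cite{GNS} show that exponential weights give $\frac23n+o(n)$, and Fonk and Hilhorst~\cite{FH} treat the corresponding lattice gas.
Studying the increments of a dynamic program, from the left and from the right, is a standard method; see Aldous and Steele~\cite{AS} and Aldous, Bordenave and Lelarge~\cite{ABL}.

That larger $\Delta$ can be handled is due to a link with first-passage percolation.
Replacing the $\ell$-th element $i_\ell$ of a separated $k$-set by $(\ell,i_\ell-(\ell-1)\Delta)$ gives a path in the model solved by Sepp\"al\"ainen~\cite{Sep}, O'Connell~\cite{OC} and Martin~\cite{Mar}.
If $n\le kΔ$, the weights of that model are independent and its theory applies; see O'Connell and Ortmann~\cite{OO}.
If $k\Delta/n$ stays below $1$, every weight occurs many times and the path winds around a cylinder.
Our stationary law (Lemma~\ref{lem:stat}) is the cylinder counterpart of the Bernoulli-exponential laws in~\cite{Mar}.
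Related formulas are known for growth on a ring: the ratio $\Bes_1/\Bes_0$ is the speed of polynuclear growth (Goldenfeld~\cite{Gol}), and Derrida, Evans and Mukamel~\cite{DEM} found the diffusion constant of the exclusion process.
Our proofs do not depend on these results.

\section{An exactly solvable formulation}

Let $\Delta\ge2$ and $d=\Delta-1$, and write $y^+=\max(y,0)$.
Let $c_1,c_2,\ldots$ be independent exponential random variables with mean~$1$.
The \emph{exponential instance of height $\mu>0$} is
\[
x_i=(\mu-c_i)^+,\qquad i\in[n].
\]
Equivalently, spikes arrive in a Poisson process of rate $\mu$, their amplitudes are uniform in $[0,\mu]$, and $x_i$ is the largest amplitude in $(i-1,i]$, or $0$ if there is none.
The family is convenient because charging a price for every chosen index only lowers the height.

For $t\ge0$ we define
\[
Z_j(t)=\sum_{i=0}^j\binom ji\frac{t^i}{i!},\qquad Y_j(t)=\int_0^tZ_j,\qquad X_j(t)=\int_0^tY_j,
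\]
and we let all three vanish for $t<0$.
We omit the index if $j=d$.
Put
\begin{gather*}
v(t)=\frac1d\Big(t-\frac{Y(t)}{Z(t)}\Big),\qquad b(t)=t-\frac{Y_{2d}(2t)}{2Z(t)^2},\\
\sigma^2(t)=\frac{Y(t)\,Y_{2d}(2t)-Z(t)\,X_{2d}(2t)}{d\,Z(t)^3}.
\end{gather*}
We will see that $v'=YZ'/(dZ^2)$ increases strictly from $0$ to $1/\Delta$.

\begin{theorem}\label{thm:clt}
Fix $\Delta\ge2$ and $\mu,\kappa>0$.
Let $t$ be the solution of $v'(t)=\kappa$ if $\kappa<v'(\mu)$, and let $t=\mu$ otherwise.
For the exponential instance $x$ of height $\mu$,
\[
\frac{\opt_x([n],\lfloor\kappa n\rfloor)-n\big((\mu-t)\kappa+v(t)\big)}{\sqrt n}
\]
converges in distribution to a normal variable with mean $0$ and variance $\sigma^2(t)>0$.
\end{theorem}

For example, $\Delta=2$ gives $v(t)=t^2/(2+2t)$ and $\sigma^2(t)=\frac13t^3/(1+t)^3$.

We write $\opt_x(M)$, or just $\opt(M)$, for the largest weight of a $\Delta$-separated subset of $M$ of any size, and $[i,j]$ for $\{i,\ldots,j\}$.
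For the exponential instance of height $\mu$ we put $F_n(\mu)=\opt([n])$.
Almost surely, exactly one optimal set consists of positive entries only, and we call it~$I^*$.
Finally, let $\varepsilon_n=(1-e^{-d\mu})^{\lfloor n/d\rfloor}$.

\begin{theorem}\label{thm:fine}
For the exponential instance of height $\mu$ and $0\le y\le\mu$ the following holds.
\begin{enumerate}[\rm(i)]
\item $|\E F_n(\mu)-nv(\mu)-b(\mu)|\le\mu\varepsilon_n$ for all $n$.
\item If $i\to\infty$ and $n-i\to\infty$ then
\[
\PP\big(\opt([i])+\opt([i+1,n])-\opt([n])\le y\big)\to\frac{Z(y)\,Z(2\mu-y)}{Z(\mu)^2}.
\]
\item If $i\to\infty$ and $n-i\to\infty$ then
\[
\PP(i\in I^*,\ x_i\le y)\to e^{y-\mu}\,\frac{Y(y)\,Z'(y)}{d\,Z(\mu)^2}.
\]
\end{enumerate}
\end{theorem}

We prove these two theorems first, and derive Theorem~\ref{thm:main} in Section~\ref{sec:limit}.

\section{Preliminaries}

The sparsity constraint can be traded for a price.
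This is the relaxation of~\cite{MMS}, and the exchange argument below is taken from~\cite{BS}.

\begin{lemma}\label{lem:lagrange}
For $x\in[0,\mu]^n$ and $k\ge1$,
\[
\opt_x([n],k)=\min_{0\le\theta\le\mu}\big(\theta k+\opt_{(x-\theta)^+}([n])\big).
\]
\end{lemma}
\begin{proof}
Put $o_\ell=\opt_x([n],\ell)$.
Sort the elements of optimal sets for $\ell-1$ and $\ell+1$ into one list, with repetitions, and deal them alternately to two new sets.
Among three consecutive list elements two come from the same old set, so both new sets are $\Delta$-separated.
They have at most $\ell$ elements, and thus $o_{\ell-1}+o_{\ell+1}\le2o_\ell$.

For $\theta\ge0$ we have $\opt_{(x-\theta)^+}([n])=\max_\ell(o_\ell-\theta\ell)\ge o_k-\theta k$.
By concavity, equality holds for $\theta=o_k-o_{k-1}\in[0,\mu]$.
\end{proof}

Let $\nu$ be Lebesgue measure on $[0,\infty)$ plus a unit mass at~$0$.
For a non-negative vector $a$ we write $|a|$ for the sum of its entries.
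Sorting by the number of positive entries, we get
\begin{equation}\label{volume}
\nu^j\{a\in\mathbb R^j_{\ge0}:|a|\le t\}=Z_j(t).
\end{equation}
So $Z_j$ is the convolution of the indicator function of $[0,\infty)$ with $j$ copies of $\nu$, and
\begin{equation}\label{conv}
Z_j*\nu=Z_{j+1},\qquad Z*Z=Y_{2d},\qquad Z*Y=X_{2d}.
\end{equation}

\begin{lemma}\label{lem:v}
We have $v(0)=v'(0)=0$, $v''>0$ and $v'(t)\to1/\Delta$ as $t\to\infty$.
Moreover, $J(t)=tZ'(t)/Z(t)$ is increasing and satisfies
\[
\Delta v(t)=t-J(t)/d\quad\text{and}\quad\sqrt{dt}-1-t\le J(t)\le\sqrt{dt}.
\]
\end{lemma}
\begin{proof}
Comparing coefficients gives $\Delta Y=t(Z+Z')$, and hence $\Delta v=t-J/d$.
Now $Z(t)=L_d(-t)$ for the Laguerre polynomial $L_d$, whose zeros $\xi_1,\ldots,\xi_d$ are positive reals.
So $J(t)=\sum_jt/(t+\xi_j)$ is increasing with $J''<0$, and $J'(t)\to0$.
Together with $Y(0)=0$ this proves the claims on~$v$.

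Differentiating $\Delta Y=t(Z+Z')$ yields $tZ''+(1+t)Z'=dZ$, that is, $J^2+tJ+tJ'=dt$.
As $0\le tJ'\le J$, we obtain $J^2\le dt\le(J+1+t)^2$.
\end{proof}

We use two standard facts.
The first is the Efron--Stein inequality~\cite[Theorem~3.1]{BLM}: if $W$ is a square integrable function of independent variables and $W^{(i)}$ arises by resampling the $i$-th of them, then $\Var W\le\frac12\sum_i\E(W-W^{(i)})^2$.

The second is the central limit theorem for Markov chains~\cite[Theorem~17.0.1]{MT}.
Suppose that a chain converges to its stationary law in total variation, uniformly in the initial state.
Start it in that law, and let $S_i$ be a fixed bounded function of the $i$-th state.
Then $n^{-1/2}\sum_{i=1}^n(S_i-\E S_i)$ converges in distribution to a centered normal variable with variance
\begin{equation}\label{asvar}
\lim_{n\to\infty}\frac1n\Var\sum_{i=1}^nS_i=\Var S_0+2\sum_{i\ge1}\Cov(S_0,S_i).
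\end{equation}

\section{Dynamic programming}

Until Section~\ref{sec:limit}, $x$ is the exponential instance of height~$\mu$.
Let $\Omega=\{a\in\mathbb R^d_{\ge0}:|a|\le\mu\}$.
The dynamic program \emph{started in $a\in\Omega$} is
\[
f_{-s}=-(a_1+\ldots+a_s)\ \ (0\le s\le d),\qquad f_i=\max(f_{i-1},\,f_{i-\Delta}+x_i)\ \ (i\ge1).
\]
For $a=0$ it computes $f_i=\opt([i])$.
We put $h_i=f_i-f_{i-1}$ and call $H_i=(h_i,h_{i-1},\ldots,h_{i-d+1})$ the \emph{state} at time~$i$.
Then $H_0=a$ and
\begin{equation}\label{step}
h_{i+1}=(\mu-c_{i+1}-|H_i|)^+.
\end{equation}
In particular, the states form a Markov chain on~$\Omega$.
Let $\pi$ be the restriction of $\nu^d/Z(\mu)$ to~$\Omega$, a probability measure by~\eqref{volume}.

\begin{lemma}\label{lem:stat}
The law $\pi$ is stationary.
For every initial state, the total variation distance between the law of $H_n$ and $\pi$ is at most $\varepsilon_n$.
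\end{lemma}
\begin{proof}
Given $H_0=a$, put $r=\mu-|a|$.
By~\eqref{step}, $h_1$ is zero with probability $e^{-r}$ and has Lebesgue density $e^{-(r-h)}$ on $(0,r]$.
In other words, it has density $e^{-(r-h)}$ on $[0,r]$ with respect to~$\nu$.
If $H_0$ has law $\pi$, the vector $z=(h_1,H_0)\in\mathbb R^\Delta_{\ge0}$ therefore has density
\[
e^{|z|-\mu}\,\mathbf 1_{\{|z|\le\mu\}}/Z(\mu)
\]
with respect to $\nu^\Delta$.
This is symmetric in the entries of~$z$.
So the first $d$ entries, which form $H_1$, have the same law as the last $d$, which form~$H_0$.

After $d$ consecutive zeros of $x$ the state is $0$, whatever it was before.
Each of $\lfloor n/d\rfloor$ disjoint stretches of length $d$ is zero with probability $e^{-d\mu}$.
Thus two chains driven by the same $x$ differ at time $n$ with probability at most~$\varepsilon_n$.
\end{proof}

If $a$ has law $\pi$ and $r=\mu-|a|$, then $\PP(r\ge u)=Z(\mu-u)/Z(\mu)$ for $u\ge0$.
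Hence
\begin{equation}\label{rmoments}
\E r=Y(\mu)/Z(\mu)\quad\text{and}\quad\E r^2=2X(\mu)/Z(\mu).
\end{equation}
By symmetry each entry of $a$ has mean $(\mu-\E r)/d=v(\mu)$.
So the stationary dynamic program satisfies $\E f_n=nv(\mu)$.

\section{The cost of a cut}

For $a,g\in\mathbb R^j_{\ge0}$ we define
\[
m(a,g)=\min_{0\le s\le j}\,(a_1+\ldots+a_s+g_1+\ldots+g_{j-s}).
\]
Note that $0\le m(a,g)\le|a|$.
Let $G_n\in\Omega$ have the entries $\opt([j,n])-\opt([j+1,n])$ for $j=1,\ldots,d$.
This is the state that is reached from $0$ on the reversed input $x_n,\ldots,x_1$, so Lemma~\ref{lem:stat} applies to it.

Unrolling the dynamic program started in $a$, and using that $f_{-d}\le\ldots\le f_0$, we obtain
\begin{equation}\label{glue}
f_n=\max_{0\le s\le d}\big(f_{-s}+\opt([\Delta-s,n])\big)=F_n(\mu)-m(a,G_n).
\end{equation}
Choose $a$ with law $\pi$, independently of~$x$. Then
\begin{equation}\label{meanF}
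\E F_n(\mu)-nv(\mu)=\E\,m(a,G_n)\in[0,\mu].
\end{equation}

The next lemma gives the joint law of $m(a,g)$, $|a|$ and $|g|$.
It is a $2\times2$ determinant for two paths that avoid each other, in the spirit of Karlin and McGregor~\cite{KM}.
Since the paths can jump over each other, we prove it directly.

\begin{lemma}\label{lem:det}
For $0\le y\le\min(\alpha,\beta)$,
\[
\nu^{2d}\{(a,g):|a|\le\alpha,\ |g|\le\beta,\ m(a,g)>y\}=Z(\alpha)Z(\beta)-Z(y)Z(\alpha+\beta-y).
\]
\end{lemma}
\begin{proof}
Fix $\gamma=\beta-y\ge0$.
For $j\ge0$ and reals $u,w$ put
\begin{align*}
M_j(u,w)&=\nu^{2j}\{(a,g):|a|\le u,\ |g|\le w+\gamma,\ m(a,g)>w\},\\
D_j(u,w)&=Z_j(u)Z_j(w+\gamma)-Z_j(w)Z_j(u+\gamma).
\end{align*}
As $m(a,g)\le|a|$, we have
\begin{equation}\label{vanish}
M_j(u,w)=0\quad\text{whenever }u\le w.
\end{equation}
We prove by induction on $j$ that
\begin{equation}\label{claim}
D_j(u,w)=M_j(u,w)-M_j(w,u)\quad\text{for all }u,w.
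\end{equation}
The lemma is the case $j=d$, $u=\alpha$, $w=y$.
Both sides of~\eqref{claim} are antisymmetric, so it suffices to show $D_j(u,w)=M_j(u,w)$ for $u\ge w$.

Let $j=0$, where $|a|=|g|=m(a,g)=0$.
If $w\ge0$ then both sides are $0$.
If $w<0$ then both are $Z_0(u)Z_0(w+\gamma)$.

For the induction step we use the operator
\[
(T\phi)(u,w)=\iint\phi(u-p,w-p')\,\nu(dp)\,\nu(dp').
\]
The integrals are finite, as our functions are locally bounded and vanish if an argument is below $-\gamma$.
The operator commutes with swapping the arguments, and $TD_j=D_{j+1}$ by~\eqref{conv}.

Write vectors of length $j+1$ as $a=(a',p)$ and $g=(p',g')$.
Then $m(a,g)=\min(p'+m(a',g'),\,|a|)$.
The conditions in the definition of $M_{j+1}(u,w)$ thus read
\[
w-p<|a'|\le u-p,\qquad|g'|\le w-p'+\gamma,\qquad m(a',g')>w-p'.
\]
For $u\ge w$ it follows that
\[
M_{j+1}(u,w)=(TM_j)(u,w)-(TM_j)(w,w).
\]
On the other hand,
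\[
(TM_j)(w,u)=\int\Big(M_j(w-p,u)+\int_{-\infty}^uM_j(w-p,z)\,dz\Big)\nu(dp).
\]
By~\eqref{vanish} we have $M_j(w-p,z)=0$ for $z\ge w$, so this expression has the same value for all $u\ge w$.
Therefore
\[
M_{j+1}(u,w)=(TM_j)(u,w)-(TM_j)(w,u)=(TD_j)(u,w)=D_{j+1}(u,w).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fine}\,(i) and (ii)]
Let $a,g$ be independent with law~$\pi$.
By Lemma~\ref{lem:det}, $\PP(m(a,g)\le y)=Z(y)Z(2\mu-y)/Z(\mu)^2$.
Applying~\eqref{glue} to $x_{i+1},\ldots,x_n$ shows that the variable in~(ii) is $m(H_i,G)$.
Here $H_i$ and $G$ are the states reached from $0$ on $x_1,\ldots,x_i$ and on $x_n,\ldots,x_{i+1}$.
They are independent, so Lemma~\ref{lem:stat} gives~(ii).
By~\eqref{conv},
\begin{equation}\label{meanm}
\E\,m(a,g)=\mu-\frac1{Z(\mu)^2}\int_0^\mu Z(y)Z(2\mu-y)\,dy=b(\mu).
\end{equation}
Now~(i) follows from~\eqref{meanF} and Lemma~\ref{lem:stat}.
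\end{proof}

\section{Fluctuations}

By~\eqref{glue}, the initial state influences the future only through the cost of a cut.
This lets us sum the series in~\eqref{asvar}.

\begin{lemma}\label{lem:var}
The variable $(F_n(\mu)-nv(\mu))/\sqrt n$ converges in distribution to a centered normal variable with variance $\sigma^2(\mu)=\lim\frac1n\Var F_n(\mu)$.
\end{lemma}
\begin{proof}
Start the dynamic program in a state $a$ with law $\pi$, and put $S_i=|H_i|=f_i-f_{i-d}$.
Then
\begin{equation}\label{telescope}
\sum_{i=1}^nS_i=\sum_{j=0}^{d-1}(f_{n-j}-f_{-j}).
\end{equation}
By~\eqref{glue} this differs from $dF_n(\mu)$ by a bounded amount.
So we only have to show that the value $\Sigma$ of~\eqref{asvar} is $d^2\sigma^2(\mu)$.

Let $g$ be an independent copy of $a$, and write $m=m(a,g)$ and $r=\mu-S_0$.
As $F_{n-j}(\mu)$ is independent of $a$, we get from~\eqref{glue} and Lemma~\ref{lem:stat} that $\Cov(S_0,f_{n-j})\to\Cov(r,m)$.
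The symmetry of $\pi$ gives $\Cov(S_0,-f_{-j})=\frac jd\Var r$.
Thus~\eqref{telescope} yields
\[
\sum_{i\ge1}\Cov(S_0,S_i)=d\Cov(r,m)+\tfrac{d-1}2\Var r,
\]
and hence
\begin{equation}\label{Sigma}
\Sigma/d=\Var r+2\Cov(r,m).
\end{equation}

In the rest of the proof, $X,Y,Z$ without argument are evaluated at~$\mu$.
Since $r=\int_0^\mu\mathbf 1_{\{|a|\le\alpha\}}\,d\alpha$ and $m\le|a|$, Lemma~\ref{lem:det} gives
\begin{align*}
Z^2\,\E[rm]&=\int_0^\mu\!\int_0^\alpha\big(Z(\alpha)Z-Z(y)Z(\alpha+\mu-y)\big)\,dy\,d\alpha\\
&=Z\cdot(\mu Y-X)+Y^2-A,
\end{align*}
where $A=\int_0^\mu Z(y)Y(2\mu-y)\,dy$.
Put $A'=\int_0^\mu Y(y)Z(2\mu-y)\,dy$.
Then $A+A'=X_{2d}(2\mu)$ by~\eqref{conv}, and $A-A'=Y^2$ by partial integration.
So
\[
2\,\E[rm]=\frac{2(\mu Y-X)}Z+\frac{Y^2-X_{2d}(2\mu)}{Z^2}.
\]
By~\eqref{rmoments} and~\eqref{meanm},
\[
\Var r=\frac{2X}Z-\frac{Y^2}{Z^2}\quad\text{and}\quad2\,\E r\,\E m=\frac{2\mu Y}Z-\frac{Y\,Y_{2d}(2\mu)}{Z^3}.
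\]
Inserting these into~\eqref{Sigma} leaves $\Sigma/d=Y\,Y_{2d}(2\mu)/Z^3-X_{2d}(2\mu)/Z^2=d\sigma^2(\mu)$.
\end{proof}

\section{The sparsity constraint}

We now vary the height while keeping $c_1,\ldots,c_n$ fixed.
The function $F_n(t)$ is the maximum of $t|I|-c(I)$ over all $\Delta$-separated $I\subseteq[n]$, so it is convex and piecewise linear.
Let $K_n(t)$ be its left derivative.
For each $t>0$, this is almost surely the size of $I^*$ at height~$t$.

\begin{proof}[Proof of Theorem~\ref{thm:fine}\,(iii)]
Almost surely, $i\in I^*$ if and only if $x_i$ exceeds
\[
\vartheta=\opt([n]\setminus\{i\})-\opt([i-\Delta])-\opt([i+\Delta,n]).
\]
The first term is the maximum of $\opt([i-s])+\opt([i+\Delta-s,n])$ over $1\le s\le d$.
Let $a$ and $g$ be the states reached from $0$ on $x_1,\ldots,x_{i-1}$ and on $x_n,\ldots,x_{i+1}$.
Then
\[
\vartheta=\vartheta(a,g)=\max_{1\le s\le d}(a_s+\ldots+a_d+g_{\Delta-s}+\ldots+g_d)\ge\max(|a|,|g|).
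\]
For $u\le\mu$, the condition $\vartheta(a,g)<u$ thus forces $a,g\in\Omega$.
Put
\[
Q(y)=\int_0^ye^u\,\nu^{2d}\{(a,g):\vartheta(a,g)<u\}\,du,
\]
and note that $Q$ does not depend on~$\mu$.
The variables $a,g,x_i$ are independent, and $x_i$ has density $e^{u-\mu}$ on $(0,\mu]$.
So Lemma~\ref{lem:stat} implies
\begin{equation}\label{select}
\Big|\PP(i\in I^*,\ x_i\le y)-\frac{e^{-\mu}Q(y)}{Z(\mu)^2}\Big|\le\varepsilon_{i-1}+\varepsilon_{n-i}.
\end{equation}

It remains to identify $Q$.
Summing~\eqref{select} over $i$ with $y=\mu=t$ shows that $\E K_n(t)/n\to e^{-t}Q(t)/Z(t)^2$ for all $t>0$.
We have $\E F_n(\mu)=\int_0^\mu\E K_n(t)\,dt$.
By~\eqref{meanF} and dominated convergence, $v(\mu)=\int_0^\mu e^{-t}Q(t)Z(t)^{-2}\,dt$ for all~$\mu$.
As $Q$ is continuous, $Q(t)=e^tZ(t)^2v'(t)=e^tY(t)Z'(t)/d$.
\end{proof}

\begin{lemma}\label{lem:K}
Fix $\Delta$ and $0<t_0\le\mu$.
Uniformly for $t\in[t_0,\mu]$ we have $\E K_n(t)=nv'(t)+O(1)$ and $\Var K_n(t)=O(n)$.
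\end{lemma}
\begin{proof}
The first claim follows by summing~\eqref{select}.
For the second, observe that $d$ consecutive indices $j$ with $c_j\ge\mu$ split the instance into two parts that do not interact.
So resampling $c_i$ can change $I^*$ only between the nearest such runs strictly to the left and to the right of~$i$, or the ends of $[n]$.
The length of this stretch has a geometric tail, uniformly in $i$, $n$ and~$t$.
Now apply the Efron--Stein inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Let $k=\lfloor\kappa n\rfloor$.
By Lemma~\ref{lem:lagrange}, $\opt_x([n],k)$ is the minimum of the convex function
\[
\Phi(s)=(\mu-s)k+F_n(s),\qquad0\le s\le\mu,
\]
which has the subgradient $K_n(s)-k$ at~$s$.
Let $s^*$ be a minimizer.
In view of Lemma~\ref{lem:var} at height $t$, the convergence follows once we show that $(\Phi(t)-\Phi(s^*))/\sqrt n\to0$ in probability.

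Put $\delta=n^{-1/3}$.
Since $v'(t)\le\kappa$ and $v''>0$, Lemma~\ref{lem:K} shows that $k-\E K_n(t-\delta)$ is at least of order $n^{2/3}$.
By Chebyshev's inequality, $K_n(t-\delta)<k$ with probability tending to~$1$.
If $t<\mu$ then $v'(t)=\kappa$, and we get $K_n(t+\delta)>k$ in the same way.
Thus $|s^*-t|\le\delta$ with probability tending to~$1$.
By convexity,
\[
0\le\Phi(t)-\Phi(s^*)\le(K_n(t)-k)(t-s^*).
\]
If $v'(t)=\kappa$ then $\E|K_n(t)-k|=O(\sqrt n)$, and we are done.
Otherwise $v'(t)<\kappa$ and $t=\mu\ge s^*$, and the right-hand side is non-positive with probability tending to~$1$.

Finally we check that $\sigma^2(t)>0$.
Partial integration in $c_i$ gives $\Cov(F_n(t),c_i)=-\E[c_i\mathbf 1_{\{i\in I^*\}}]$, with $I^*$ taken at height~$t$.
Summing over $i$, we find
\[
\Cov\big(F_n(t),c([n])\big)=\E F_n(t)-t\,\E K_n(t)=n\big(v(t)-tv'(t)\big)+O(1).
\]
By the Cauchy--Schwarz inequality $\sigma^2(t)\ge(tv'(t)-v(t))^2$, which is positive by Lemma~\ref{lem:v}.
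\end{proof}

\section{Uniform and Poisson instances}\label{sec:limit}

Fix $\tau\ge0$ and let $\Delta\to\infty$.
Passing to the limit term by term, we get
\begin{gather*}
Z(\tau/\Delta)\to\Bes_0(2\sqrt\tau),\qquad\Delta Y(\tau/\Delta)\to\sqrt\tau\,\Bes_1(2\sqrt\tau),\\
\Delta Y_{2d}(2\tau/\Delta)\to\sqrt\tau\,\Bes_1(4\sqrt\tau),\qquad\Delta^2X_{2d}(2\tau/\Delta)\to\tau\,\Bes_2(4\sqrt\tau).
\end{gather*}
In particular,
\begin{equation}\label{limits}
\Delta^2v(\tau/\Delta)\to V(\tau)\quad\text{and}\quad\Delta b(\tau/\Delta)\to B(\tau):=\tau-\frac{\sqrt\tau\,\Bes_1(4\sqrt\tau)}{2\,\Bes_0(2\sqrt\tau)^2}.
\end{equation}
Likewise, for spikes of rate $1/\Delta$ with amplitudes in $[0,1]$, the variance per $\Delta$ positions in Lemma~\ref{lem:var} is
\[
\Delta^3\sigma^2(1/\Delta)\to\frac{\Bes_1(2)\Bes_1(4)-\Bes_0(2)\Bes_2(4)}{\Bes_0(2)^3}\approx0.0746.
\]

From now on $x$ is the instance of Theorem~\ref{thm:main}.
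We realize it as $x_i=(1-U_i/q)^+$, where $U_i=1-e^{-c_i}$ is uniform in $[0,1]$.
Let $\tilde F_n(t)$ be the unconstrained optimum for the entries $(t-U_i)^+$.
Since $U_i\le c_i$, we have for $t\le1$
\begin{equation}\label{compare}
0\le\E\tilde F_n(t)-\E F_n(t)\le n\int_0^t(u-1+e^{-u})\,du\le nt^3/6.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\psi(\tau)=\frac\Delta N\tilde F_n(\tau/\Delta)$.
Lemma~\ref{lem:lagrange}, applied to $qx$, gives
\begin{equation}\label{deficit}
\frac{q\Delta}N\big(k-\opt_x([n],k)\big)=\max_{0\le\tau\le q\Delta}\Big(\frac kN\,\tau-\psi(\tau)\Big).
\end{equation}
Fix $\tau$.
By~\eqref{meanF} and~\eqref{compare}, $\E\psi(\tau)$ differs from $\Delta^2v(\tau/\Delta)$ by at most $\tau/N+\tau^3/(6\Delta)$.
The Efron--Stein inequality yields $\Var\tilde F_n(t)\le nt^3/3$, that is, $\Var\psi(\tau)\le\tau^3/(3N)$.
So $\psi(\tau)\to V(\tau)$ in probability.
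As $\psi$ is monotone and $V$ is continuous, the convergence is uniform on bounded intervals.
With~\eqref{deficit} this proves~(i).

For~(ii), recall that $V'\to1>\varphi$, and pick $\tau_0$ with $\varphi\tau_0<V(\tau_0)$.
The function maximized in~\eqref{deficit} is concave and vanishes at~$0$.
With probability tending to $1$ it is negative at $\tau_0$, and then its maximum lies in $[0,\tau_0]$.
The same holds for $\varphi\tau-V(\tau)$, and~(ii) follows.

In~(iii) the sparsity constraint is void.
As $x_i\ge(1-c_i)^+$, we get from~\eqref{meanF} and Lemma~\ref{lem:v} that
\[
\E\,\opt_x([n])\ge nv(1)\ge N(1-1/\sqrt d).
\]
For the upper bound fix $\eta>0$, and run the stationary dynamic program on the exponential instance of height $\mu=1+\eta$.
With $r_i=\mu-|H_i|$, equation~\eqref{step} says that $f_i-f_{i-\Delta}=\mu-\min(r_{i-1},c_i)$.
Moreover, $U_i\ge c_i/(1+c_i)\ge\min(\eta,c_i)/\mu$.
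Hence
\[
\mu x_i\le\mu-\min(\eta,c_i)\le f_i-f_{i-\Delta}+\mu\mathbf 1_{\{r_{i-1}>\eta\}}.
\]
Over a $\Delta$-separated set, the differences $f_i-f_{i-\Delta}$ add up to at most $f_n-f_{-d}$.
Taking expectations, we obtain
\[
\E\,\opt_x([n])\le\frac{nv(\mu)}\mu+1+n\,\frac{Z(1)}{Z(\mu)}.
\]
By Lemma~\ref{lem:v}, the first term is $N\big(1-(1+o(1))/\sqrt{\mu\Delta}\big)$, and
\[
\frac{Z(1)}{Z(\mu)}=\exp\Big(-\int_1^\mu\frac{J(s)}s\,ds\Big)\le\mu^{2-\sqrt d}.
\]
So the other two terms are $o(N/\sqrt\Delta)$.
Letting $\eta\to0$ finishes the proof.
\end{proof}

\section{Head approximation}\label{sec:head}

The head approximation of Bruhn and Schaudt~\cite[Algorithm~1]{BS} has an integer parameter $\lambda\ge1$.
It splits $[n]$ into stretches of length $\Delta$, erases every $(\lambda+1)$-st of them, and solves the remaining instance optimally.
It tries all $\lambda+1$ shifts of this pattern and returns the best solution.
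Let $\alg$ be the weight of that solution.

\begin{theorem}\label{thm:alg}
In the setting of Theorem~\ref{thm:main}\,(i) with $\rho=1$ and fixed $\lambda$,
\[
\frac{\alg}N\to\min_{0\le\tau\le1}\big((1-\tau)\varphi+V_\lambda(\tau)\big)
\]
in probability, for a function $V_\lambda$ with
\[
|(\lambda+1)V_\lambda(\tau)-\lambda V(\tau)-B(\tau)|\le\tau(1-e^{-\tau})^\lambda.
\]
If $\varphi\ge1$ then the minimum is attained at $\tau=1$.
\end{theorem}
\begin{proof}
Consider one block of $\lambda\Delta$ positions.
The points $(i/\Delta,\tau-\Delta U_i)$ with positive second coordinate converge in distribution to a Poisson process on $[0,\lambda]\times[0,\tau]$.
Almost surely no two of its points have horizontal distance exactly~$1$.
So the bounded variable $\Delta\tilde F_{\lambda\Delta}(\tau/\Delta)$ converges in distribution, and we define $(\lambda+1)V_\lambda(\tau)$ as the limit of its mean.
The estimate for $V_\lambda$ follows from~\eqref{compare}, Theorem~\ref{thm:fine}\,(i) and~\eqref{limits}.
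A block holds at most $\lambda$ chosen indices, so $V_\lambda$ is Lipschitz with constant $\lambda/(\lambda+1)$.
This gives the last claim.

Now fix a shift, and define $\psi$ as before, but with the erased entries set to zero.
There remain $N/(\lambda+1)+O(1)$ full blocks and at most two shorter ones.
They are independent and do not interact, so $\psi(\tau)\to V_\lambda(\tau)$ in probability by Chebyshev's inequality.
As before, \eqref{deficit} yields the claimed limit for this shift.
It is the same for all $\lambda+1$ shifts, and thus also for the best one.
\end{proof}

We have $V(1)\approx0.30223$ and $B(1)\approx0.06096$, while $x([n])/N\to\frac12$.
For $\varphi\ge1$, the head ratio $\alg/\opt$ and the tail ratio $(x([n])-\alg)/(x([n])-\opt)$ therefore converge to
\[
1-\frac{C_{\rm head}}{\lambda+1}+O(0.64^\lambda)\quad\text{and}\quad1+\frac{C_{\rm tail}}{\lambda+1}+O(0.64^\lambda),
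\]
where
\[
C_{\rm head}=\frac{V(1)-B(1)}{V(1)}\approx0.798\quad\text{and}\quad C_{\rm tail}=\frac{V(1)-B(1)}{\frac12-V(1)}\approx1.220.
\]

\section{Future work}

For fixed $\Delta$ our formulas need the exponential instance, because the symmetry in Lemma~\ref{lem:stat} rests on the exponential density.
The uniform instance is only solved in the limit of large~$\Delta$.
We do not know a formula for squared Gaussian entries, which would describe the projection of white noise.
Nor do we know one for the $p$-spikes model of~\cite{BS} with $p\ge2$.

A second question concerns very dense supports.
For $n\le k\Delta$, the least cost $c(I)$ of a $\Delta$-separated $k$-set is distributed as the smallest eigenvalue of a Laguerre ensemble~\cite{OO}, whereas Theorem~\ref{thm:clt} gives Gaussian fluctuations when $n-k\Delta$ is linear in~$n$.
At which size of $n-k\Delta$ does one behavior turn into the other?

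\end{document}
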